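# White-Box Monte Carlo: Tight Analysis of Guessing Numbers for Mixed and Ambiguous Password Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—To warn a user about a weak password, a defender needs its guessing number, i.e., its position in the list of an attacker who follows a cracking model $M$. Liu, Blocki and Bai [1] gave confidence bounds for this number and showed that no blackbox method can always achieve small relative error. However, the defender has usually trained $M$ and knows all of its parameters. We ask how hard the problem is in that case. For one Markov model, known counting methods take polynomial time. They break down once a model can produce the same password in two ways, as mixtures and ambiguous grammars do.**

**Let $s$ be the size of the model and $n$ the password length. First, we show that averaging just two Markov models makes the problem superpolynomial. Under the Exponential Time Hypothesis it takes time $s^{\Omega(\log s)}$ to tell whether a password is the first guess or lies beyond the first $2^{n/2}$ guesses. Second, we match this bound. For a mixture of any fixed number of Markov models we estimate all guessing numbers within a factor $1\pm\epsilon$ in time $s^{O(\log n)}$. Third, if the attacker enumerates derivations and skips repeated passwords, then polynomial time suffices for every probabilistic context-free grammar, however ambiguous. Both algorithms bound the entire guessing curve, with or without a composition policy.**

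***Index Terms*—Guessing Numbers, Password Cracking Models, Approximate Counting, Parametric Shortest Paths**

## 1. Introduction

Password strength meters and password policies are commonly evaluated through guessing numbers. These numbers are too large to find by enumeration, so they are estimated with the Monte Carlo method of Dell'Amico and Filippone [2]. Confident Monte Carlo [1] adds rigorous bounds to this estimate. For a password of probability $q$ its upper bound has additive error $\epsilon/q$, which can dwarf the guessing number itself. Some such loss is unavoidable: Section 3.1.3 of [1] gives two models that samples cannot tell apart, although their guessing numbers differ exponentially.

Both of those models are small automata, and a defender who could read them would have no difficulty. This suggests a question. *If the defender is handed the parameters of the model, how much time is needed to estimate every guessing number with small relative error?*

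For one Markov model, passwords are paths in a graph, and the task is to count the paths below a given length. This can be done approximately in polynomial time [7], [8]. But an attacker who has models trained on two breaches may average them, and a grammar that splits passwords into words [4] may split one password in several ways. Such models are *ambiguous*. Counting their derivations can overstate the strength of a password exponentially.

An ambiguous model has two natural guessing orders. The *probability order*, used in [1], sorts passwords by their total probability. The *best-derivation order* results when a cracker emits derivations by decreasing probability, as in [3], and skips passwords that it has already tried.

### 1.1. Contributions

First, we show that guessing numbers in the probability order of an average of two first-order Markov models require time $s^{\Omega(\log s)}$ under the Exponential Time Hypothesis (ETH). This holds even when exponential error is allowed.

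Second, we give a matching algorithm. It applies to every automaton in which each password has at most a fixed number of paths.

Third, we give a polynomial-time algorithm for the best-derivation order of an arbitrary probabilistic context-free grammar (PCFG). The case in which all derivations have equal weight is #CFG, the problem of counting the words of a given length in a context-free language. That case was only recently shown to be approximable in polynomial time [10].

Finally, we extend both algorithms to guessing curves and composition policies. The resulting picture is as follows.

| Model | Order | Time for relative error |
|---|---|---|
| One Markov model | either | polynomial [7], [8] |
| Any PCFG, hidden Markov model, or mixture of these | best derivation | polynomial (Theorem 4) |
| Mixture of $d\ge2$ Markov models, $d$ fixed | probability | $s^{\Theta(\log s)}$ under ETH (Theorems 1 and 5) |
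| Mixture of two unambiguous PCFGs, or of arbitrarily many Markov models | probability | NP-hard (Theorem 2) |

Thus ordering passwords by $\max(p_1,p_2)$ and by $p_1+p_2$ leads to problems of different complexity, although the two scores differ by at most a factor of two.

### 1.2. Related Work

**Password Strength Estimation.** The methods of [1], [2] are blackbox. Among white-box methods, [5] rounds the log-probabilities of a Markov model, and [6] bounds ranks in a product model. Rounding alone gives the guessing number at a nearby probability threshold. When many passwords have nearly equal probabilities, this can be off by an exponential factor.

**Approximate Counting.** Thresholds without ambiguity are handled by knapsack-type algorithms [7], [8]. Ambiguity without thresholds is handled by the approximation schemes for automata [9] and grammars [10], [11]. We need both at once.

Our sampler shares its bottom-up design with [10], [11], [12]. Canonical derivations and the replacement of substrings are ideas of Meel and de Colnet [10], and Vatsa and Eiers [11] prove a variance bound of the same form as ours for #CFG. Keeping an item with probability inversely proportional to its rank goes back to Cohen's sketches [13] and is a form of sensitivity sampling [14]. Our additions are to rank the strings at every node of a grammar, and to bound the cost when rank is replaced by halfspace depth.

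**Parametric Shortest Paths.** A planar projection of the paths of a graph of size $s$ has $s^{O(\log s)}$ extreme points [15], and this is tight [16], [17], [18]. Higher dimensions are treated in [19]. The planar bound gives quasi-polynomial algorithms for stochastic shortest paths [20] and for deciding whether a 2-ambiguous probabilistic automaton has a word above a threshold [21].

Theorem 5 extends the latter result from deciding to counting, and to every fixed ambiguity. Theorem 1 shows that quasi-polynomial time is necessary under ETH even for the decision problem. We know of no earlier superpolynomial lower bound for it. Our gadget uses the three-copy recursion of [16], [17], [18]. The new feature is that its extreme points lie exactly on a parabola.

## 2. Background

**Charts.** Passwords are strings of length $n\ge2$ over an ordered alphabet $\Sigma$. Shorter passwords are padded. A *chart* is a set of nodes, each with a nonempty interval $I_g\subseteq\{1,\dots,n\}$. The root has the full interval.

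- A *leaf* has $|I_g|=1$ and lists distinct letters, each with a weight.
- Every other node lists *branches* $(w,a,b)$, where $w$ is a weight and $I_a,I_b$ split $I_g$ into a left and a right part.

Weights are positive rationals and need not be normalized. A *derivation* at $g$ chooses a letter if $g$ is a leaf. Otherwise it chooses a branch and a derivation at both of its children. It spells a string, and its weight is the product of the weights chosen. Let $X_g$ be the set of strings derived at $g$, and delete nodes for which it is empty. We write $x_a$ for the restriction of $x$ to $I_a$.

A PCFG in Chomsky normal form gives a chart of polynomial size, with one node per nonterminal and interval. The *size* $s$ of a model is the bit length of its description, including $\Sigma$ and $n$ in unary.

**Automata.** An *automaton* is a directed multigraph with layers $0,\dots,n$, one source and one sink. Each edge leads to the next layer and carries a letter and a weight. It converts to a chart whose derivations are its source–sink paths. It is *$d$-ambiguous* if no password is spelled by more than $d$ paths. A Markov model gives a 1-ambiguous automaton, and a mixture of $d$ Markov models gives a $d$-ambiguous one.

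**Guessing Number.** Let $p^{+}(x)$ and $p^{\max}(x)$ be the sum and the maximum of the weights of the derivations of $x$. Both are computable by dynamic programming. The probability order sorts by decreasing $p^+$, and the best-derivation order by decreasing $p^{\max}$. Ties are broken lexicographically. We write $G(y)$ for the position of $y$ in the order under discussion, with $G(y)=\infty$ if $y$ has no derivation.

An *$\epsilon$-table* is a data structure that, given *any* $y$, returns in time $\mathrm{poly}(s,1/\epsilon)$ a value satisfying
$$(1-\epsilon)G(y)\le\hat G(y)\le(1+\epsilon)G(y).$$
Throughout, $\epsilon,\delta\in(0,1/2]$.

**Exponential Time Hypothesis.** We use the randomized form of ETH [23]: for some $\gamma>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{\gamma N})$.

## 3. Limitations of White-Box Strength Estimation

### 3.1. Averaging Two Markov Models

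**Theorem 1.** *Given a 3CNF formula on $N$ variables, one can construct in time $2^{O(\sqrt N)}$ two first-order Markov models $p_1,p_2$ on passwords of length $n$, and a password $y$, with the following property. In the probability order of $(p_1+p_2)/2$ we have $G(y)=1$ if the formula is unsatisfiable, and $G(y)>2^{n/2}$ otherwise. Hence, under ETH, no randomized algorithm distinguishes these cases in time $s^{o(\log s)}$.*

The formal proof is in Appendix A. We describe the idea here.

**The Model:** Give each edge of a layered graph two integers, and let $a(x)$ and $c(x)$ be their sums along a path $x$. For a tiny $\eta$, let the two models weight $x$ by about $\exp(\pm\eta a-\eta^2c/2)$. The first-order terms cancel in the sum, which is about $2-\eta^2(c-a^2)$.

**Actual Guessing Number:** Suppose that $c\ge a^2$ on every path. A password $y$ of weight $2-\eta^2/2$ is then preceded exactly by the paths on the parabola $c=a^2$.

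**Analysis:** We build a graph of size $2^{O(m)}$ with $2^{m^2}$ paths on the parabola, one for each assignment to $m^2$ variables. All its other paths lie strictly above the parabola. We then place one copy of this graph per clause in series. By strict convexity, a path through all copies lies on the parabola only if it chooses the same assignment in each. Every copy therefore has to check only its own clause.

### 3.2. Richer Mixtures

The next result marks the limits of Theorem 5. It is a routine variant of the known hardness of finding a most probable string [22].

**Theorem 2.** *In the probability order it is NP-hard to distinguish $G(y)=1$ from $G(y)>2^{n/2}$ for (i) mixtures of arbitrarily many Markov models, and (ii) mixtures of two unambiguous PCFGs.*

## 4. Theoretical Bounds on Guessing Number

### 4.1. The General Framework

Regular Monte Carlo samples whole passwords according to their probability. We instead sample substrings at every node of the chart, and we keep a string of rank $R$ with probability at most about $k/R$.

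**Canonical Derivations.** For $u\in X_g$, the *canonical branch* is the first branch of $g$ used by a maximum-weight derivation of $u$. Following canonical branches down to the leaves gives a maximum-weight derivation. Let $T_g(u)$ be its set of nodes, so that $|T_g(u)|<2n$. Call a set of nodes *separated* if their intervals are pairwise disjoint.

**Ranks.** Suppose that every $u\in X_g$ has a nonempty family $\mathcal E_g(u)$ of *test sets*, which are subsets of $X_g$ containing $u$. The *rank* of $u$ is
$$R_g(u)=\min\{|E|:E\in\mathcal E_g(u)\}.$$
A set $E\subseteq X_g$ is *spread* if, for every separated set $A$ and all strings $u_a\in X_a$ for $a\in A$,
$$V_E(A,u):=\bigl|\{x\in E: A\subseteq T_g(x),\ x_a=u_a\text{ for all }a\in A\}\bigr|\le\frac{|E|}{\prod_{a\in A}R_a(u_a)}.\tag{1}$$

**One Pass.** A pass for node $g$ uses step sizes $t_a(u)>0$ at the nodes $a$ below $g$. It proceeds from short intervals to long ones.

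1. At a leaf $a$, set $\tilde W_a(u)=1$ for all $u\in X_a$. At any other node $a$, set $\tilde W_a(u)=W_b(u_b)W_{b'}(u_{b'})$, where $b,b'$ are the children on the canonical branch of $u$.
2. If $a\ne g$, round $\tilde W_a(u)$ at random to one of the two nearest multiples of $t_a(u)$, preserving its mean and using a fresh coin. Call the result $W_a(u)$.

Only nonzero weights are stored, so step 1 need only try pairs of stored strings. The output is the list $\tilde W_g$. Given $h$ independent passes, let $\hat N(E)$ be the median of their values of $\sum_{x\in E}\tilde W_g(x)$.

**Theorem 3.** *Suppose that:*

- *(a) every test set is spread, and there are at most $2^{\mathrm{poly}(s)}$ distinct test sets;*
- *(b) we know a number $\Gamma$ with $\sum_{u\in X_g}1/R_g(u)\le\Gamma$ for all $g$;*
- *(c) $\min_{E\in\mathcal E_g(u)}\hat N(E)$ is computable in time polynomial in $s$ and the size of the lists.*

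*Fix at most $2^{\mathrm{poly}(s)}$ pairs $E'\subseteq E\subseteq X_{\rm root}$ with $E$ spread. Without knowing these pairs, one can compute in time $\mathrm{poly}(s,\Gamma,1/\epsilon,\log(1/\delta))$ lists such that, with probability at least $1-\delta$, every pair satisfies*
$$\bigl|\hat N(E')-|E'|\bigr|\le\epsilon|E|.$$

The proof is in Appendix B. Briefly, we take $t_a\approx R_a/k$. The rounding errors are orthogonal, and (1) bounds the relative variance by $(1+1/k)^{2n}-1$. The ranks are themselves sizes of spread sets, so earlier passes can estimate them.

### 4.2. Arbitrary Grammars in Best-Derivation Order

**Theorem 4.** *For every chart, an $\epsilon$-table for the best-derivation order can be computed with probability at least $1-\delta$ in time $\mathrm{poly}(s,1/\epsilon,\log(1/\delta))$.*

Here the rank of $u$ is simply its guessing number at its own node. Replacing substrings by better ones cannot lower the score of a password, which gives (1). The sum in (b) is a harmonic sum, so $\Gamma=1+n\ln|\Sigma|$ suffices. Appendix C.2 gives the details.

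### 4.3. Mixtures in Probability Order

**Theorem 5.** *Fix $d$. For every $d$-ambiguous automaton, an $\epsilon$-table for the probability order can be computed with probability at least $1-\delta$ in time*
$$s^{O_d(\log n)}\cdot\bigl(\epsilon^{-1}\log(1/\delta)\bigr)^{O_d(1)}.$$

In a mixture, a substring $u$ has a vector $v(u)$ of log-probabilities, one per component. Which of two substrings is better depends on the rest of the password. We therefore use the best rank of $u$ in any direction, known as its Tukey depth:
$$H_g(u,\theta)=\{u'\in X_g:\langle\theta,v(u')\rangle\ge\langle\theta,v(u)\rangle\},\qquad R_g(u)=\min_{\theta}|H_g(u,\theta)|.\tag{2}$$
Convexity gives (1). The main work is to bound $\Gamma$. Extreme points with distinct vectors have depth 1, so the following lemma is a counting analogue of the extreme-point bounds in [15], [19].

**Lemma 1.** *Consider a chart of height $\tau$ in which $n$ and the numbers of nodes, branches and letters are at most $S$. Give each letter a vector in $\mathbb R^d$, and let $v(u)$ be the sum over the letters of $u$. Then the ranks (2) satisfy $\sum_{u\in X_g}1/R_g(u)\le S^{O_d(\tau+1)}$ at every node.*

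Repeated halving turns an automaton into a chart of height $\lceil\log_2n\rceil$, which explains the running time. Appendices C.3 and D contain the proofs.

## 5. Theoretical Bounds on Fraction of Cracked Passwords

### 5.1. Concrete Bounds on Guessing Curves

As in [1], let $\lambda_{M,B,D}$ be the fraction of passwords $y$ in a dataset $D$ with $G(y)\le B$. Let $\lambda_{M,B}$ be the probability that $G(y)\le B$ under the user distribution $\mathcal P$. Given a table, let $\hat\lambda^{lb}_B$ and $\hat\lambda^{ub}_B$ be the fractions of $D$ with $\hat G(y)\le(1-\epsilon)B$ and $\hat G(y)\le(1+\epsilon)B$, respectively.

**Corollary 6.** *Let $\rho=(1+\epsilon)/(1-\epsilon)$. Given an $\epsilon$-table, every dataset $D$ and every budget $B$ satisfy*
$$\lambda_{M,B/\rho,D}\le\hat\lambda^{lb}_B\le\lambda_{M,B,D}\le\hat\lambda^{ub}_B\le\lambda_{M,\rho B,D}.$$
*If $D$ is sampled iid from $\mathcal P$, then with probability at least $1-2e^{-2|D|\gamma^2}$ we also have $\hat\lambda^{lb}_B-\gamma\le\lambda_{M,B}\le\hat\lambda^{ub}_B+\gamma$ for all $B$.*

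*Proof.* Each of the conditions $G\le B/\rho$, $\hat G\le(1-\epsilon)B$, $G\le B$, $\hat G\le(1+\epsilon)B$, $G\le\rho B$ implies the next. For the second claim, the Dvoretzky–Kiefer–Wolfowitz inequality [26] gives $\sup_B|\lambda_{M,B,D}-\lambda_{M,B}|\le\gamma$ with the stated probability. □

The uncertainty in the budget is the same factor $\rho$ along the whole curve, whatever the relation between $\mathcal P$ and $M$. Conversely, taking $D=\{y\}$ shows that Theorems 1 and 2 also apply to curves.

### 5.2. Password Composition Policies

Suppose the attacker skips guesses that violate a policy given by a deterministic finite automaton. This covers length rules, character-class rules and blocklists. Index each chart node by the policy states at the two ends of its interval, and merge the accepting copies of the root. For an automaton, take the usual product instead.

Allowed passwords keep exactly their derivations and weights, and all other passwords lose theirs. In particular, ambiguity does not increase. Theorems 4 and 5 and Corollary 6 therefore hold for the filtered order, with the size of the policy included in $s$. The running time does not depend on how rarely the model satisfies the policy.

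## 6. Conclusion

Knowing the model removes the blackbox barrier of [1] for every grammar in best-derivation order. In probability order, a fixed mixture of Markov models has complexity $s^{\Theta(\log s)}$ under ETH, and slightly richer models are NP-hard.

These are worst-case results. We have not optimized the exponents or run experiments, and the hard instances of Theorem 1 use passwords whose probabilities are extremely close. Our algorithms do not apply to neural models, for which the blackbox bounds of [1] remain available.

## Appendix A. Complete Proofs of the Lower Bounds

### A.1. Many Paths on a Parabola

Fix $m\ge1$ and $J=2^m$. The only level-0 word is the empty word. A level-$i$ word has the form
$$w_0\;r\;w_1\;r'\;w_2,$$
where $w_0,w_1,w_2$ are level-$(i-1)$ words and $r,r'\in\{0,\dots,J-1\}$ are *level-$i$ digits*. Its length is $3^i-1$. We read the word with a counter, to which $r$ is added and from which $r'$ is subtracted. A *run* is a word together with a starting value for which the counter stays in $\{0,\dots,mJ\}$.

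The empty word is *consistent*. A level-$i$ word is consistent if $r=r'$ and $w_0=w_1=w_2$ is consistent. Consistent words return the counter to its starting value. Those of level $m$ correspond to tuples $(r_1,\dots,r_m)$, and each is a run when started from 0.

A function of a run is *additive* if it is a sum of integer terms, one per position, each depending only on that position, its digit and the current counter value.

**Lemma 2.** *For $i\le m$ there are additive functions $a_i,\pi_i,c_i$ on level-$i$ runs, whose terms have $O(2^im)$ bits and are computable in time $2^{O(m)}$, such that:*

1. *$a_i$ depends only on the word and is injective on consistent words;*
2. *on a consistent run started from $b$, we have $\pi_i=b\,a_i$ and $c_i=a_i^2$;*
3. *on every other run, $c_i>a_i^2$.*

*Proof.* At level 0 all three functions are zero. Put $U_0=J$ and $U_i=77JU_{i-1}^2$. At level $i$, let $a^j,\pi^j,c^j$ be the values of the level-$(i-1)$ functions on the subrun $w_j$. Let $b$ be the counter value just before $r$ is read. With $\Lambda=25JU_{i-1}$, define
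$$\begin{aligned}
a_i&=\Lambda(a^0+a^1+a^2)+r+r',\\
\pi_i&=3\Lambda\pi^0+2br,\\
c_i&=3\Lambda^2(c^0+c^1+c^2)+6\Lambda(2\pi^1-\pi^0-\pi^2)+2r^2+2r'^2.
\end{aligned}$$
These functions are additive. By induction $0\le a_i,\pi_i\le U_i$, and $\log U_i=O(2^im)$ gives the bound on the terms. Expanding the square yields
$$c_i-a_i^2=\Lambda^2\Delta+\Lambda\Psi+(r-r')^2,$$
where
$$\begin{aligned}
\Delta&=3\sum_j\bigl(c^j-(a^j)^2\bigr)+\sum_{j<l}(a^j-a^l)^2,\\
\Psi&=6(2\pi^1-\pi^0-\pi^2)-2(r+r')(a^0+a^1+a^2).
\end{aligned}$$
By induction $\Delta$ is a nonnegative integer, and it vanishes exactly when $w_0=w_1=w_2$ is consistent.

If $\Delta\ge1$, then $\Psi\ge-24JU_{i-1}>-\Lambda$, so $c_i>a_i^2$.

If $\Delta=0$, the three subruns have a common value $a$ and start from $b$, $b+r$ and $b+r-r'$. Hence $2\pi^1-\pi^0-\pi^2=a(r+r')$. This gives $\Psi=0$ and $c_i-a_i^2=(r-r')^2$, which proves both claims about $c_i$.

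On a consistent run, $b$ is the starting value and $a_i=3\Lambda a+2r$. Therefore $\pi_i=3\Lambda ba+2br=ba_i$. Since $0\le2r<3\Lambda$, the value $a_i$ determines $a$ and $r$, which proves injectivity. □

### A.2. Complete Proof of Theorem 1

**Step 1: The Graph.** Let the formula have $K=O(N^3)$ clauses, and put $m=\lceil\sqrt N\rceil$. Identify its variables with bits of $r_1,\dots,r_m$.

Our graph reads $K$ level-$m$ runs in succession, each started from 0. A vertex stores the position, the counter and one flag. In block $j$ the flag starts unset. It is set when we read a digit, of some level $i$, that would satisfy a literal of clause $j$ as the value of $r_i$. A block may end only with its flag set. The graph has $\ell=K(3^m-1)$ layers of edges and size $2^{O(m)}$.

Let $a^{(j)},c^{(j)}$ be the values of $a_m,c_m$ on block $j$. Put $a=\sum_ja^{(j)}$ and $c=K\sum_jc^{(j)}$. These are sums of integer edge labels $a_e,c_e$, and
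$$c-a^2=K\sum_j\bigl(c^{(j)}-(a^{(j)})^2\bigr)+\sum_{j<l}\bigl(a^{(j)}-a^{(l)}\bigr)^2 .$$
By Lemma 2 this is a nonnegative integer, and it is zero exactly when all blocks are the same consistent word. So a path with $c=a^2$ exists if and only if the formula is satisfiable.

**Step 2: The Weights.** Let the integer $U$ bound all $|a_e|$ and $|c_e|$, and put $\eta=\frac18(1+U)^{-2\ell}$. Give each edge the two positive weights
$$w_\pm(e)=1\pm\eta a_e+\tfrac12\eta^2(a_e^2-c_e).$$
The product along a path $x$ is a polynomial in $\eta$ that begins $1\pm\eta a+\frac12\eta^2(a^2-c)$. The absolute values of its coefficients sum to at most $(1+U)^{2\ell}$, so the remaining terms contribute at most $\eta^2/8$. The combined weight $w=w_++w_-$ therefore satisfies
$$\bigl|w(x)-2+\eta^2(c-a^2)\bigr|\le\eta^2/4 .$$
Thus $w(x)>2-\eta^2/2$ if $c=a^2$, and $w(x)<2-\eta^2/2$ otherwise.

Append $\ell$ layers, each with two parallel edges of weights $w_\pm=1$, and put $n=2\ell$. Add a separate source–sink path $y$ with $w_\pm(y)=1-\eta^2/4$. If the formula is satisfiable, at least $2^{n/2}$ paths are heavier than $y$. Otherwise all other paths are lighter than $y$.

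**Step 3: The Markov Models.** Let $Z_\pm$ be the total $w_\pm$-weight of all paths so far. There are at most $J^n+1$ of them, each of combined weight at most 3. Add a separate source–sink chain with $4J$ parallel edges per layer. Spread $w_+$-weight $Z_-$ and $w_-$-weight $Z_+$ evenly over its paths. Each new path has combined weight at most $3(J^n+1)/(4J)^n\le1$, so it comes after $y$. Both weight functions now have total $Z=Z_++Z_-$.

Delete vertices that lie on no source–sink path, and use the edges as letters. Let $Z_\pm(z)$ be the total weight of the paths from vertex $z$ to the sink. At $z$, choose an edge $e=(z,z')$ with probability $w_\pm(e)Z_\pm(z')/Z_\pm(z)$. The previous letter determines $z$, so these are two first-order Markov models. Their probabilities telescope to $w_\pm(x)/Z$, and their average is $w(x)/(2Z)$.

All numbers have $2^{O(m)}$ bits, so $s=2^{O(\sqrt N)}$. An algorithm with running time $s^{o(\log s)}$ would decide 3SAT in time $2^{o(N)}$. □

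### A.3. Complete Proof of Theorem 2

Take a 3CNF formula with $N$ variables and $K$ clauses.

(i) The assignments that satisfy a clause form at most seven disjoint subcubes. The sum of the indicators of all these subcubes is the number of satisfied clauses. After letters are tagged with their positions, each indicator is a multiple of a Markov model. Add a password $y$, over a fresh letter, of weight $K-\frac12$.

(ii) Consider strings $z_1\cdots z_{2K}$ with $z_j\in\{0,1\}^N$. The first language requires, for each $j$, that $z_{2j-1}$ satisfy clause $j$ and that $z_{2j}$ be its reversal. The second requires that $z_{2j+1}$ be the reversal of $z_{2j}$ for $j<K$. Both have unambiguous grammars of polynomial size, which generate each mirrored pair from the outside in. With unit weights, the strings of total weight 2 correspond to satisfying assignments. Add $y$, over a fresh letter, to the first grammar with weight $3/2$.

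In both cases, double the length by appending free bits to every password other than $y$, and pad $y$. Normalize each component, as in Step 3, and take mixture coefficients proportional to the total weights. □

## Appendix B. Complete Proof of the General Framework

Put $k=\lceil32n/\epsilon^2\rceil$. Call a node $a$ *calibrated* if $R_a(u)/(6k)\le t_a(u)\le R_a(u)/k$ for all $u\in X_a$.

**Lemma 3.** *Fix step sizes for which all nodes below $g$ are calibrated. If $E'\subseteq E\subseteq X_g$ and $E$ is spread, then $Y=\sum_{x\in E'}\tilde W_g(x)$ has mean $|E'|$ and variance at most $\epsilon^2|E|^2/8$.*

*Proof.* The weights at a node depend only on coins at nodes whose intervals lie inside its own. Weights on disjoint sets of positions are therefore independent. By induction, $\mathbb E\,\tilde W_a(u)=\mathbb E\,W_a(u)=1$ for all $u\in X_a$, which gives the mean.

Let $\xi_a(u)=W_a(u)-\tilde W_a(u)$. If $f$ is the fractional part of $\tilde W_a(u)/t_a(u)$, the conditional variance of $\xi_a(u)$ is $t_a(u)^2f(1-f)\le t_a(u)\tilde W_a(u)$. Hence
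$$\mathbb E\,\xi_a(u)^2\le t_a(u)\le R_a(u)/k.\tag{3}$$
Substituting $W_a=\xi_a+\tilde W_a$ repeatedly down the canonical derivation gives
$$\tilde W_g(x)=\sum_{A\subseteq T_g(x)\setminus\{g\},\ A\text{ separated}}\ \prod_{a\in A}\xi_a(x_a).$$
The empty set contributes 1. Writing $\xi_{A,u}=\prod_{a\in A}\xi_a(u_a)$, we obtain
$$Y-|E'|=\sum_{A\ne\emptyset}\sum_uV_{E'}(A,u)\,\xi_{A,u},$$
where $A$ ranges over separated sets of nodes below $g$.

We claim that distinct terms $\xi_{A,u}$ and $\xi_{A',u'}$ are orthogonal. Their common factors sit on intervals disjoint from those of all their other factors, because $A$ and $A'$ are separated. So the common factors are independent of the others. Among the others, choose one whose node has a longest interval. Its coin affects no other factor, and it has mean zero given all other coins. This proves the claim.

The factors of a single $\xi_{A,u}$ are independent. Using (3), then $V_{E'}\le V_E$ and (1), we get
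$$\mathrm{Var}\,Y\le|E|\sum_{A\ne\emptyset}k^{-|A|}\sum_uV_E(A,u)\le|E|\sum_{x\in E}\ \sum_{\emptyset\ne A\subseteq T_g(x)}k^{-|A|}\le|E|^2\bigl((1+1/k)^{2n}-1\bigr).$$
Finally, $(1+1/k)^{2n}-1\le e^{\epsilon^2/16}-1\le\epsilon^2/8$. □

**Proof of Theorem 3.** Suppose that all nodes below $g$ are calibrated. A nonzero $W_a(u)$ is at least $t_a(u)$, so $\Pr[W_a(u)\ne0]\le1/t_a(u)$. By (b), the expected number of nonzero rounded weights in a pass is at most $6sk\Gamma$. We abort a pass, returning an empty list, once this number exceeds $48sk\Gamma$. This happens with probability at most $1/8$.

By Lemma 3 and Chebyshev's inequality, a pass aborts or errs by more than $\epsilon|E|$ with probability at most $1/4$. Hoeffding's inequality then gives
$$\Pr\bigl[\,|\hat N(E')-|E'||>\epsilon|E|\,\bigr]\le e^{-h/8}.\tag{4}$$

We now calibrate the nodes in order of increasing interval length. At node $g$, make $h$ fresh passes and store their lists. Define $\hat R_g(u)=\min_{E\in\mathcal E_g(u)}\hat N(E)$, clipped to $[1,|\Sigma|^n]$. Let $t_g(u)$ be the largest integer power of two not exceeding $2\hat R_g(u)/(3k)$. By (c), it can be computed on demand from the stored lists.

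If every test set at $g$ is estimated within a factor $1\pm\frac12$, then $R_g/2\le\hat R_g\le3R_g/2$, and $g$ is calibrated. Because the passes are fresh, (4) applies conditionally on any history in which all earlier nodes are calibrated. Take $h=\mathrm{poly}(s)+O(\log(1/\delta))$. A union bound over the test sets and the given pairs shows that, with probability at least $1-\delta$, all nodes are calibrated and the lists at the root are accurate.

It remains to bound the size of the numbers. Each rounded weight is a multiple of a power of two that is at least $1/(3k)$. Since $W_a\le\tilde W_a+|\Sigma|^n$, induction gives $W_a\le(1+|\Sigma|^n)^{2|I_a|-1}$. So all weights have polynomially many bits, and every rounding can be done exactly with fair coins. □

## Appendix C. Complete Proofs of Bounds on Guessing Number

### C.1. Ties and Table Size

**Gaps.** Let $Q$ be the product of the denominators of all weights. The total weight of any set of derivations is a multiple of $Q^{-2n}$ and is at most $2^{\mathrm{poly}(s)}$. So we can compute $\zeta=2^{-\mathrm{poly}(s)}\le1$ such that the logarithms of any two distinct positive totals differ by more than $\zeta$.

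**Ties.** Number the letters $0,\dots,|\Sigma|-1$, and put $\eta_i=\zeta(4|\Sigma|)^{-i}$. Multiply each weight for letter $j$ at position $i$ by $(1-\eta_i)^j$. This scales all derivations of a password equally. We have $\eta_i\le-\ln(1-\eta_i)\le2\eta_i$. Thus each log-score drops by less than $\zeta$, and the positions after $i$ together contribute less than $\eta_i$.

Unequal scores therefore keep their order, and equal scores become ordered lexicographically. We may assume from now on that $G(y)=|\{x:p(x)\ge p(y)\}|$ for the relevant score $p$, and we recompute $\zeta$ for the new weights. Passwords of score zero are recognized exactly.

**Table Size.** Both estimates below are nonincreasing step functions of $p(y)$, whose breakpoints are scores of stored strings. We compute them with accuracy $\epsilon/3$ and round them down to powers of $1+\epsilon/3$. This leaves $O(\epsilon^{-1}n\log|\Sigma|)$ steps in the relevant range and gives an $\epsilon$-table.

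### C.2. Complete Proof of Theorem 4

Let $p_g(u)$ be the maximum weight of a derivation of $u$ at $g$. Give $u$ the single test set $\{u'\in X_g:p_g(u')\ge p_g(u)\}$.

We show that every set $E=\{x\in X_g:p_g(x)\ge q\}$ is spread. Let $x$ be counted by $V_E(A,u)$. Its canonical derivation contains, at each $a\in A$, a subderivation of weight $p_a(u_a)$. Replace it by a best derivation of any $u'_a$ with $p_a(u'_a)\ge p_a(u_a)$. The total weight does not fall, so we obtain $\prod_aR_a(u_a)$ distinct members of $E$. Different strings $x$ differ outside the intervals of $A$, so they produce disjoint sets. This proves (1).

The $i$th best string at a node has rank at least $i$, so (b) holds with $\Gamma=1+n\ln|\Sigma|$. There are at most $s|\Sigma|^n$ test sets, and (c) is immediate. Since $G(y)$ is the size of a test set at the root, Theorem 3 completes the proof. □

### C.3. Complete Proof of Theorem 5

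**Step 1: Tuples of Paths.** For each $j\le d$, build a product graph whose source–sink paths are the ordered $j$-tuples of distinct paths spelling the same password. A vertex stores $j$ vertices of the automaton and a partition recording which paths have coincided so far. At the sink the partition must be discrete. The graph has size $s^{O_d(1)}$.

For $q=p^+(y)>0$, let $E_j$ be the set of tuples whose path weights sum to at least $q$. Let $E_j'\subseteq E_j$ consist of the tuples that list *all* paths of their password. Membership in $E'_j$ is decidable in polynomial time, and
$$G(y)=\sum_{j=1}^d\frac{|E'_j|}{j!},\qquad \frac{|E_j|}{j!}\le\binom djG(y).$$
It therefore suffices to estimate every $|E_j'|$ within $2^{-d}\epsilon|E_j|$.

**Step 2: A Balanced Chart.** Use the edges of the product graph as letters. Halve $\{1,\dots,n\}$ recursively. Create one node for each resulting interval and each pair of vertices at its two ends, with one branch per middle vertex and all weights equal to 1. The set $X_g$ consists of the paths between the two vertices. The chart has size $s^{O_d(1)}$ and height at most $\lceil\log_2n\rceil$.

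Give the letter $(e_1,\dots,e_j)$ a rational vector that approximates $(\ln w(e_1),\dots,\ln w(e_j))$ within $\zeta/(4n)$ in each coordinate. Let $v$ be the sum of these vectors along a string. The test sets of $u$ are the sets $H_g(u,\theta)$ from (2).

**Step 3: Spread Sets.** Call $E\subseteq X_g$ *exposed* if every $x\in E$ has a direction $\theta$ with $H_g(x,\theta)\subseteq E$. Every exposed set is spread. Indeed, let $x$ be counted by $V_E(A,u)$ and let $\theta$ be its direction. Replace each $u_a$ by any member of $H_a(u_a,\theta)$. Since $v$ is additive, we obtain at least $\prod_aR_a(u_a)$ members of $H_g(x,\theta)\subseteq E$. As before, different strings $x$ produce disjoint sets.

Every test set is exposed, and so is $E_j$. To see the latter, let $\psi(v)=\ln\sum_ie^{v_i}$. The value $\psi(v(x))$ is within $\zeta/4$ of the logarithm of the total weight of the tuple $x$. By the choice of $\zeta$,
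$$E_j=\{x:\psi(v(x))\ge\ln q-\zeta/2\}.$$
Since $\psi$ is convex, the direction $\theta=\nabla\psi(v(x))$ works for each $x\in E_j$.

**Step 4: The Remaining Conditions.** Halfspaces in dimension $j\le d$ have VC dimension at most $d+1$. By Sauer's lemma there are at most $(|X_g|+1)^{d+1}$ test sets at $g$, which completes (a). Lemma 1 gives (b) with $\Gamma=s^{O_d(\log n)}$.

For (c), the value $\hat N(H_g(u,\theta))$ depends only on the signs of $\langle\theta,v(u')-v(u)\rangle$ for stored strings $u'$. In fixed dimension, all faces of this rational hyperplane arrangement can be enumerated in polynomial time.

There are at most $|\Sigma|^n$ values of $q$. We finish by applying Theorem 3 for each $j$, with accuracy $2^{-d}\epsilon$ and failure probability $\delta/d$. □

## Appendix D. Complete Proof of Lemma 1

A hyperplane *crosses* a convex set if it meets the set without containing it. We use the weighted cutting theorem [24], [25] in the following form.

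*For each $d$ there is a constant $C_d$ with this property. Given finitely many weighted hyperplanes in $\mathbb R^d$ of total weight at most $Z$, where $Z\ge1$, one can cover $\mathbb R^d$ by at most $C_dZ^d$ relatively open convex cells, each crossed by hyperplanes of total weight at most 1.*

The cells are the relative interiors of all faces of the simplices of a cutting.

For a direction $\theta$, order $X_g$ by decreasing $\langle\theta,v(u)\rangle$, breaking ties lexicographically. Let $r_{g,\theta}(u)\le|H_g(u,\theta)|$ be the position of $u$. For a nonempty set $C$ of directions, define
$$\omega_{g,C}(u)=\max_{\theta\in C}\frac1{r_{g,\theta}(u)},\qquad\sigma_g(C)=\sum_{u\in X_g}\omega_{g,C}(u).$$
The function $\sigma_g$ is monotone and subadditive, and $\sum_u1/R_g(u)\le\sigma_g(\mathbb R^d)$. For a single direction it is a harmonic sum, hence at most $L=1+n\ln S$. Put $K=2L+2$ and $Z=S^3K^4$.

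**Claim.** *For each $i\ge-1$, the space $\mathbb R^d$ can be covered by at most $(C_dZ^d)^{i+1}$ sets $C$ such that $\sigma_g(C)\le K$ for all nodes $g$ of height at most $i$.*

The case $i=\tau$ gives $\sigma_g(\mathbb R^d)\le K(C_dZ^d)^{\tau+1}=S^{O_d(\tau+1)}$, which proves the lemma. The case $i=-1$ is trivial. For the inductive step, fix a set $C$ of the cover for $i-1$.

**Step 1: A Crude Bound at Height $i$.** A leaf has $\sigma_g(C)\le S$. At any other node, consider a branch with children $a,b$ and strings $u\in X_a$, $u'\in X_b$. Replacing $u$ and $u'$ by strings that come no later gives a concatenation that comes no later than $uu'$. Hence
$$r_{g,\theta}(uu')\ge r_{a,\theta}(u)\,r_{b,\theta}(u').$$
Summing over branches gives $\sigma_g(C)\le SK^2$.

**Step 2: Cutting.** For each node $g$ of height $i$ and each ordered pair $u,u'\in X_g$ with $v(u)\ne v(u')$, take the hyperplane $\{\theta:\langle\theta,v(u)-v(u')\rangle=0\}$. Give it weight $\omega_{g,C}(u)\,\omega_{g,C}(u')$. By Step 1 the total weight is at most $S(SK^2)^2=Z$. Apply the cutting theorem, and let $C'$ be a nonempty intersection of $C$ with a cell. Nodes of smaller height keep their bound on $C'$ by monotonicity.

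**Step 3: Restoring the Bound.** Fix $\theta_0\in C'$ and a node $g$ of height $i$. Call $u$ *unstable* if $r_{g,\theta_0}(u)>2r_{g,\theta}(u)$ for some $\theta\in C'$. The stable strings contribute at most $\sum_u2/r_{g,\theta_0}(u)\le2L$ to $\sigma_g(C')$.

Let $u$ be unstable, with witness $\theta$, and put $j=r_{g,\theta}(u)$. The first $2j$ strings in direction $\theta_0$ all precede $u$ in that direction. Fewer than $j$ of them precede $u$ in direction $\theta$. So at least $j$ of them change order with $u$, and their hyperplanes cross the cell. Each such string $u'$ has $\omega_{g,C}(u')\ge1/(2j)$. Thus the pairs $(u,u')$ with first entry $u$ supply crossing weight at least $\omega_{g,C}(u)/2$.

The total crossing weight is at most 1, so the unstable strings contribute at most 2 to $\sigma_g(C')$. Therefore $\sigma_g(C')\le2L+2=K$, which proves the claim. □
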